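# EXACT SEMIDEFINITE DUALITY IN SEMIALGEBRAIC VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We consider vector maximization programs with semialgebraic data, finitely many criteria and the componentwise order. Each such program is shown to have exactly the same weak Pareto front as a quasiconcave fractional program whose criteria are least generalized eigenvalues of linear matrix pencils. This yields a dual program with finitely many semidefinite multipliers and no duality gap. No convexity, compactness or constraint qualification is assumed. The size of the matrices is bounded in terms of the format of the data, but the bound is not explicit.

## 0. INTRODUCTION

Lagrangian duality in vector optimization rests on separation, and its classical domain is convex programming (see [2]). Chien [1] observed that the objective $f$ itself need not be concave. It suffices that the inequality $f(x)>w$ be equivalent to the strict positivity, in some other ordered space, of a function $\varphi(x,w)$ concave in $x$. In this way he obtained explicit duals for vector fractional programs, whose fronts are in general not convex. The question arises how far beyond convexity such duals can reach.

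We show that, after a change of the decision space, they reach all semialgebraic programs. Let $X$ be a nonempty semialgebraic set and $f:X\to\mathbb R^p$ a semialgebraic map. Then there are linear maps $G,F_1,\dots,F_p$ from a finite dimensional space into the symmetric matrices of one size such that, for every $w\in\mathbb R^p$,

$$
\exists x\in X:\ f(x)>w\iff \exists y:\ G(y)\succ0,\quad F_i(y)-w_iG(y)\succ0\quad(i=1,\dots,p).\tag{0.1}
$$

The right side describes a fractional program with matrix numerators and one common matrix denominator. Its dual in the sense of [1] is an exact dual of the original program.

Earlier results for nonconvex programs are of three kinds.

- Nonlinear separation [3] and set-valued multipliers [4] give exact conditions, but the subproblems remain nonconvex.
- Semidefinite hierarchies [5] approximate the front or the efficient set [6], [7]. Their finite convergence is known for individual scalarized problems under regularity assumptions [8], [9].
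- The Positivstellensatz [10] certifies that $f(x)>w$ has no solution, in a degree independent of $w$ [11]. Its certificates contain *products* of the functions $f_i-w_i$. They are therefore not Lagrangian and do not give (0.1).

The closest work is that of Jacobi and Prestel [12], who showed that the removal of such products is governed by valuations and can be impossible. We use their tool, the Bröcker–Prestel theorem. The new point is that all the obstructions disappear, for all $w$ at once, after one finite subdivision of $X$ and the adjunction of finitely many semialgebraic functions. To our knowledge no exact representation of the type (0.1) was known for general semialgebraic programs.

Section 2 contains the algebraic core of the proof. In Section 3 it is turned into a Lagrange multiplier theorem. In Section 4 we prove (0.1) and establish weak and strong duality.

## 1. NOTATION AND PRELIMINARIES

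**1.1.** For vectors, $v>w$ means $v_i>w_i$ for all $i$. For symmetric matrices, $U\succ0$ and $U\succeq0$ denote positive definiteness and semidefiniteness, and $\langle U,V\rangle=\operatorname{tr}UV$.

**1.2.** For a nonempty set $X$ and $f:X\to\mathbb R^p$ consider the program

$$
f(x)\to\sup,\qquad x\in X,\tag{P}
$$

and the open set
$$\Omega(P)=\{w\in\mathbb R^p\mid f(x)>w\text{ for some }x\in X\}.$$
Its boundary is the (weak Pareto) *front* of (P). As in [1], a *supremum* of (P) is a point of the closure of $f(X)$ outside $\Omega(P)$, and $x$ is *optimal* if $f(x)$ is a supremum. Every supremum lies on the front. *Infima* are defined symmetrically.

The program is *semialgebraic* if $X\subset\mathbb R^n$ and the graph of $f$ are semialgebraic. All constraints are included in $X$.

**1.3.** Let $R$ be a real closed field and $A\subset R^p$ a semialgebraic set. We use the following facts from [13, Chapters 2, 5, 7, 8].

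(a) First order statements over $R$ remain true in every real closed extension $K$. We write $A(K)$ for the set defined in $K^p$ by a formula defining $A$.

(b) Let $\alpha$ be an ultrafilter of semialgebraic subsets of $A$. The germs along $\alpha$ of semialgebraic functions form a real closed field $K_\alpha\supset R$. The germ $a\in K_\alpha^p$ of the identity map lies in $C(K_\alpha)$ if and only if $C\in\alpha$. If a family of semialgebraic subsets of $A$ has a member in every such ultrafilter, then finitely many of them cover $A$.

(c) Given finitely many semialgebraic functions on $A$, one can partition $A$ into finitely many cells, Nash diffeomorphic to open cubes, on which the functions are Nash. A Nash function on a cell that vanishes on a nonempty open subset is zero.

**1.4.** Valuations are written additively and may be trivial. A valuation $\nu$ of an ordered field is *convex* if $0<x\le y$ implies $\nu(x)\ge\nu(y)$. We use two facts from [14].

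If the residue field of a valued field is formally real, each of its orderings lifts to an ordering of the field for which $\nu$ is convex (Baer–Krull).

A convex valuation has a unique convex extension to the real closure. The new value group is the divisible hull of the old one, and the new residue field is the real closure of the old one.

**1.5.** Let $\nu$ be a valuation of a field $E$. Nonzero elements $d_0=1,d_1,\dots,d_n$ of $E$ are called *$\nu$-anisotropic* if

$$
\nu\Big(\sum_{i,h}d_iz_{ih}^2\Big)=\min_{i,h}\nu(d_iz_{ih}^2)
$$

for every finite family $z_{ih}\in E$. In the language of quadratic forms, no residue form of $\langle d_0,\dots,d_n\rangle$ is weakly isotropic. In particular the residue field is formally real. For trivial $\nu$ the condition says that the sum vanishes only if all $z_{ih}$ do.

**1.6. Proposition.** Let $d_0=1,d_1,\dots,d_n$ be $\nu$-anisotropic, with all $\nu(d_i)\in2\nu(E^\times)$. Then one of the following holds.

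(i) $E$ has an ordering for which $\nu$ is convex and all $d_i$ are positive.

(ii) There is a refinement $\nu'$ of $\nu$ such that the family is $\nu'$-anisotropic and $\nu'(d_i)\notin2\nu'(E^\times)$ for some $i$.

*Proof.* The Bröcker–Prestel theorem ([15], [16]; see [17, §18]) states the following. If a regular form over a formally real field is not weakly isotropic, then either it is definite at some ordering, or there is a valuation with formally real residue field for which it has at least two residue forms, none of them weakly isotropic.

Divide the $d_i$ by squares to make them units, and apply this theorem to their residues. In the first case lift the ordering by 1.4. In the second case we get a valuation $\mu$ of the residue field, and we let $\nu'$ be the composite of $\nu$ and $\mu$. The value group of $\mu$ is a convex subgroup of that of $\nu'$, so an element not divisible by two in the former is not divisible by two in the latter. To check $\nu'$-anisotropy, scale a given sum by a square so that its least $\nu$-value is zero, and pass to residues. ∎

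**1.7.** Let $\mathbf k$ be a real closed field and $\Gamma$ a divisible ordered abelian group. The Hahn field $H=\mathbf k((t^\Gamma))$ consists of the series $\sum c_\gamma t^\gamma$ with well ordered support. It is real closed, and the least exponent is a convex valuation $\nu$. Every chain of balls $\{z\mid\nu(z-z_0)>\gamma\}$ has a common point, and $H$ has no proper immediate extension (see [14], [18]).

A *leading term map* on a field $M$ is a multiplicative map $\operatorname{lt}$ from $M$ to the monomials $ct^\gamma$ of $H$, vanishing only at $0$, such that

$$
\nu\big(\operatorname{lt}(x+y)-\operatorname{lt}x-\operatorname{lt}y\big)>\min\{\nu(\operatorname{lt}x),\nu(\operatorname{lt}y)\}\tag{1.7.1}
$$

for $(x,y)\ne(0,0)$. Then $\nu\circ\operatorname{lt}$ is a valuation, again denoted by $\nu$. If $M$ is real closed, $\operatorname{lt}x$ has the sign of $x$ and this valuation is convex.

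Subfields of $H$ carry the usual leading term map. Another example is the following. Let $M$ be real closed with a convex valuation into $\Gamma$, and let its residue field be embedded in $\mathbf k$. Let $s$ be a *section*, that is, a homomorphism from the value group to the positive elements of $M$ with $\nu(s(\gamma))=\gamma$. Then put

$$
\operatorname{lt}x=\operatorname{res}\big(x/s(\nu(x))\big)\,t^{\nu(x)}.\tag{1.7.2}
$$

An embedding into $H$ is *faithful* if the image of each $x$ has leading term $\operatorname{lt}x$. The next statement is a version of Kaplansky's embedding theorem [18].

**1.8. Proposition.** Let $M$ be a real closed field with a leading term map. Every faithful embedding of a subfield of $M$ (for instance $\mathbb Q$) into $H$ extends to a faithful embedding of $M$. If $M=H$ with its usual leading term map, the extension is an automorphism.

*Proof.* Take a maximal faithful extension $\phi:M_1\to H$. It preserves order, so it extends to the real closure $M_2$ of $M_1$ in $M$. We now have two leading term maps on $M_2$ which agree on $M_1$. By 1.4 they have the same valuation ring and induce the same embedding of the residue field. Hence they agree on units. Some power of each positive $x\in M_2$ is a unit times an element of $M_1$, so they agree on $x$. Thus $M_1=M_2$.

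Suppose $x\in M\setminus M_1$. For $y\in M_1$ consider the ball
$$\{z\in H\mid\nu(z-\phi y-\operatorname{lt}(x-y))>\nu(x-y)\}.$$
Apply (1.7.1) to $x-y'=(x-y)+(y-y')$. It shows that the centres of the balls for $y$ and $y'$ differ by an element of value greater than $\min\{\nu(x-y),\nu(x-y')\}$. So the balls form a chain. For a common point $z$, the leading term of $z-\phi y$ is $\operatorname{lt}(x-y)$ for all $y\in M_1$.

A nonzero polynomial over $M_1$ is a constant times a product of factors $T-y$ and $(T-y)^2+y'^2$, and leading terms do not cancel in a sum of squares. Therefore $x\mapsto z$ extends $\phi$ faithfully to $M_1(x)$, contrary to maximality.

If $M=H$, then $H$ is an immediate extension of $\phi(H)\cong H$, whence $\phi(H)=H$. ∎

## 2. POSITIVITY OF DIFFERENCES

**2.1.** In this section $K$ and $L$ are real closed extensions of a real closed field $R$, and $a\in K^p$, $b\in L^p$. Since $R$ is algebraically closed in $K$ and has characteristic zero, $K\otimes_RL$ is a domain. Let $E$ be its field of fractions, and put

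$$
d_0=1,\qquad d_i=a_i-b_i\in E\quad(i=1,\dots,p).
$$

In 2.2–2.4 we suppose that all $d_i$ are nonzero.

**2.2.** Let $\nu$ be a valuation of $E$, let $\Gamma$ be the divisible hull of its value group, and let $I\subset\{1,\dots,p\}$. A *model of* $(\nu,I)$ consists of a real closed field $M\supset R$ with a convex valuation into $\Gamma$, also written $\nu$, and of value preserving $R$-embeddings $\sigma:K\to M$, $\rho:L\to M$, such that the elements $e_i=\sigma a_i-\rho b_i$ satisfy

$$
\nu(e_i)\ge\nu(d_i)\ \text{ for all } i,\qquad \nu(e_i)=\nu(d_i)\ \text{ and }\ e_i>0\ \text{ for } i\in I .
$$

**2.3. Lemma.** Suppose that the family consisting of $1$ and the $d_i$, $i\in I$, is $\nu$-anisotropic. Put $I'=\{i\in I\mid\nu(d_i)\in2\nu(E^\times)\}$. If $(\nu,I')$ has a model, so has $(\nu,I)$.

*Proof.* Let $(M,\sigma,\rho)$ be a model of $(\nu,I')$. We shall move $K$ by an automorphism which corrects the signs for $i\in I\setminus I'$ and does not disturb those for $i\in I'$. Put

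$$
\gamma_i=\nu(d_i),\qquad\Gamma_K=\nu(K^\times),\qquad\Gamma_0=\Gamma_K+\nu(L^\times).
$$

Positive elements of $K$ and $L$ have roots of all orders. Hence $\Gamma_K$ and $\Gamma_0$ are $\mathbb Q$-subspaces of $\Gamma$, and

$$
\Gamma_0\subset2\nu(E^\times).\tag{2.3.1}
$$

*Step 1. Passage to a Hahn field.* Order $E$ so that $\nu$ is convex, and let $\hat E$ be the real closure. Its positive elements form a $\mathbb Q$-vector space under multiplication. Choose a section $s$ for $\hat E$ in three stages:

- on $\Gamma_K$, with values in $K$;
- on a complement of $\Gamma_K$ in $\Gamma_0$ contained in $\nu(L^\times)$, with values in $L$;
- on a complement of $\Gamma_0$ in $\Gamma$, arbitrarily.

Then $s(\Gamma_0)$ consists of squares of $E$. Choose a section for $M$ which equals $\sigma\circ s$ on $\Gamma_K$.

Let $\kappa$ be the residue field of $K$; it is real closed. Take a real closed field $\mathbf k\supset\kappa$ which is sufficiently saturated and strongly homogeneous [19, Chapter 10]. The residue fields of $\hat E$ and $M$ embed in $\mathbf k$ over $\kappa$. Moreover, $\kappa$ is the fixed field of $\operatorname{Aut}(\mathbf k/\kappa)$, since every element outside $\kappa$ shares its cut over $\kappa$ with another element. Formula (1.7.2) now gives leading term maps on $\hat E$ and $M$ which agree on $K\cong\sigma K$.

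By 1.8, embed $K$ faithfully in $\kappa((t^{\Gamma_K}))$, and extend this to faithful embeddings of $\hat E$ and of $M$ in $H=\mathbf k((t^\Gamma))$. We regard both as subfields of $H$, so that $\sigma$ is the inclusion.

Put $H_0=\mathbf k((t^{\Gamma_0}))\supset K$. By 1.8 the inclusion $R\subset H_0$ extends to a faithful embedding of $L\subset\hat E$ in $H_0$. By 1.8 again, this extends to an automorphism $\psi$ of $H$. Thus $\psi$ fixes $R$, preserves leading terms, and satisfies $\psi(L)\subset H_0$.

Write $\operatorname{lt}d_i=c_it^{\gamma_i}$.

*Step 2. A group of displacements.* Let $\mathcal G$ be the set of $R$-automorphisms $g$ of $H$ which preserve leading terms and satisfy $\nu(ga_i-a_i)\ge\gamma_i$ for all $i$. Define $\delta(g)\in\mathbf k^p$ by letting $\delta(g)_i$ be the coefficient of $t^{\gamma_i}$ in $ga_i-a_i$. The identities
$$gg'a_i-a_i=g(g'a_i-a_i)+(ga_i-a_i),\qquad g^{-1}a_i-a_i=-g^{-1}(ga_i-a_i)$$
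show that $\mathcal G$ is a group and $\delta$ a homomorphism. Let $\Lambda=\delta(\mathcal G)$, an additive subgroup of $\mathbf k^p$.

Each $\tau\in\operatorname{Aut}(\mathbf k/\kappa)$ acts on $H$ coefficientwise and fixes $K$. Hence $\tau g\tau^{-1}\in\mathcal G$ and $\delta(\tau g\tau^{-1})=\tau\delta(g)$. So $\Lambda$ is stable under $\operatorname{Aut}(\mathbf k/\kappa)$.

Let $\chi$ be a homomorphism from $\Gamma$ to the positive elements of $\mathbf k$ which is trivial on $\Gamma_0$. The automorphism
$$\theta:\ \sum x_\gamma t^\gamma\mapsto\sum\chi(\gamma)x_\gamma t^\gamma$$
fixes $H_0$. Therefore $\eta=\psi^{-1}\theta\psi$ fixes $L$. Both $\theta$ and $\eta$ multiply the leading term of each $x\ne0$ by $\chi(\nu(x))$, so $g=\eta\theta^{-1}$ preserves leading terms. Since $\theta$ fixes $a_i$ and $\eta$ fixes $b_i$,
$$ga_i-a_i=\eta a_i-a_i=\eta d_i-d_i .$$
Consequently $g\in\mathcal G$, and

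$$
\big((\chi(\gamma_i)-1)c_i\big)_{i=1}^p\in\Lambda.\tag{2.3.2}
$$

*Step 3. Separation of the classes.* Let $\Delta_1,\dots,\Delta_r$ be the distinct nonzero classes of $\gamma_1,\dots,\gamma_p$ modulo $\Gamma_0$. Let $c^l\in\mathbf k^p$ have $i$th coordinate $c_i$ if $\gamma_i\in\Delta_l$, and $0$ otherwise.

Choose a $\mathbb Q$-linear map $\lambda:\Gamma\to\mathbb Q$ which vanishes on $\Gamma_0$ and takes distinct nonzero integer values $n_l$ on the classes $\Delta_l$. Taking $\chi(\gamma)=y^{\lambda(\gamma)}$ in (2.3.2), we get

$$
\sum_{m=1}^r(y^{n_m}-1)c^m\in\Lambda\qquad\text{for all positive }y\in\mathbf k.\tag{2.3.3}
$$

Fix $l$. Take a polynomial $\pi(T)=\sum\pi_jT^j$ with integer coefficients which vanishes at $1$ and at $2^{n_m}$ for $m\ne l$, but not at $2^{n_l}$. Replace $y$ by $2^jy$ in (2.3.3), multiply by $\pi_j$ and add. The result is $\pi(2^{n_l})y^{n_l}c^l\in\Lambda$. As $y^{n_l}$ is an arbitrary positive element, $\mathbf kc^l\subset\Lambda$.

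It follows that $\Lambda$ contains the $\mathbf k$-linear span $\Lambda_l$ of the vectors $\tau c^l$, $\tau\in\operatorname{Aut}(\mathbf k/\kappa)$. This subspace is stable under all $\tau$. Its reduced echelon basis is therefore fixed by all $\tau$ and lies in $\kappa^p$.

*Step 4. A positive displacement.* Suppose that $J_l=\{i\in I\setminus I'\mid\gamma_i\in\Delta_l\}$ is nonempty. We claim that some vector of $\Lambda_l$ is positive in all coordinates $i\in J_l$.

If not, Gordan's theorem over the ordered field $\kappa$ gives $u_i\ge0$ in $\kappa$ ($i\in J_l$), not all zero, such that $\sum u_iz_i=0$ for all $z\in\Lambda_l\cap\kappa^p$. By Step 3 this holds for all $z\in\Lambda_l$. In particular $\sum u_ic_i=0$.

Lift each nonzero $u_i$ to a positive unit $\tilde u_i\in K$, and put $\tilde u_i=0$ otherwise. Fix $\gamma\in\Delta_l$. The elements $x_i=\tilde u_i\,s(\gamma-\gamma_i)$ are squares of $E$. For $u_i\neq0$ the leading term of $x_id_i$ is $u_ic_it^\gamma$. These terms cancel in $\sum x_id_i$, contrary to $\nu$-anisotropy. The claim is proved.

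*Step 5. The new model.* By (2.3.1), each $i\in I\setminus I'$ belongs to some $J_l$, and then $\Delta_l$ contains no $\gamma_j$ with $j\in I'$. Add large multiples of the vectors found in Step 4. We obtain $g\in\mathcal G$ such that

- $\delta(g)_i=0$ for $i\in I'$;
- $\delta(g)_i$ exceeds the absolute value of the coefficient of $t^{\gamma_i}$ in $e_i$ for $i\in I\setminus I'$.

Then $ga_i-\rho b_i=(ga_i-a_i)+e_i$ has value at least $\gamma_i$ for all $i$, and a positive coefficient at $t^{\gamma_i}$ for all $i\in I$. So $(H,g|_K,\rho)$ is a model of $(\nu,I)$. ∎

**2.4. Lemma.** If the family consisting of $1$ and the $d_i$, $i\in I$, is $\nu$-anisotropic, then $(\nu,I)$ has a model.

*Proof.* We use induction on the cardinality of $I$, for all $\nu$ simultaneously. Define $I'$ as in 2.3. If $I'\ne I$, the induction hypothesis and Lemma 2.3 give the model.

If $I'=I$, which includes the case $I=\emptyset$, apply Proposition 1.6. In case (i) the real closure of $E$ is a model. In case (ii) the argument just given applies to $(\nu',I)$, so this pair has a model. Compose its valuation with the natural map from the divisible hull of $\nu'(E^\times)$ to that of $\nu(E^\times)$. The result is a model of $(\nu,I)$. ∎

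**2.5. Theorem.** Suppose that there are no real closed field $M\supset R$ and $R$-embeddings $\sigma:K\to M$, $\rho:L\to M$ with $\sigma a>\rho b$. Then there are finitely many $z_{ih}\in K\otimes_RL$, not all zero, such that

$$
\sum_hz_{0h}^2+\sum_{i=1}^p(a_i-b_i)\sum_hz_{ih}^2=0.\tag{2.5.1}
$$

*Proof.* This is clear if some $d_i=0$. Otherwise suppose that no such relation exists. Clearing denominators, we see that none exists over $E$ either. So $d_0,\dots,d_p$ are anisotropic for the trivial valuation. Lemma 2.4 with $I=\{1,\dots,p\}$ gives the embeddings which were excluded. ∎

## 3. LAGRANGIAN DUALITY WITH VARIABLE MULTIPLIERS

**3.1.** In this section $A\subset R^p$ is a nonempty semialgebraic set over a real closed field $R$, and

$$
B=\{w\in R^p\mid\text{no }v\in A\text{ satisfies }v>w\}.
$$

The set $B$ is semialgebraic.

**3.2. Theorem.** The set $A$ is a union of nonempty semialgebraic sets $C_1,\dots,C_r$ carrying semialgebraic maps $m_j:C_j\to R^{N_j}$, $N_j\ge1$, with the following properties.

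(a) The values of $m_j$ on any nonempty relatively open semialgebraic subset of $C_j$ span $R^{N_j}$.

(b) For every $w\in B$ and every $j$ there are matrices $U_0,\dots,U_p\succeq0$, not all zero, such that

$$
m_j(v)^T\Big(U_0+\sum_{i=1}^p(v_i-w_i)U_i\Big)m_j(v)=0\qquad\text{for all }v\in C_j.\tag{3.2.1}
$$

*Proof.* Fix an ultrafilter $\alpha$ on $A$. Let $K=K_\alpha$ and let $a\in A(K)$ be as in 1.3(b). Let $V\subset K$ be a finite dimensional $R$-subspace containing $1$, with basis $m=(m^1,\dots,m^N)^T$. Denote by $B_V$ the set of $w\in B$ for which there are $U_0,\dots,U_p\succeq0$ over $R$, not all zero, with

$$
m^T\Big(U_0+\sum_i(a_i-w_i)U_i\Big)m=0\quad\text{in }K.\tag{3.2.2}
$$

The set $B_V$ does not depend on the basis and increases with $V$. Expand (3.2.2) in an $R$-basis of the span of the elements

$$
m^km^l,\qquad a_im^km^l.\tag{3.2.3}
$$

It becomes a finite system of polynomial equations in $(w,U_0,\dots,U_p)$. Hence $B_V$ is semialgebraic.

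We show that $B_V=B$ for some $V$. Let $\beta$ be an ultrafilter on $B$, let $L=K_\beta$, and let $b\in B(L)$ be the corresponding germ. For any $R$-embeddings $\sigma,\rho$ of $K,L$ in a real closed field $M$ we have $\sigma a\in A(M)$ and $\rho b\in B(M)$. By 1.3(a), $\sigma a>\rho b$ is impossible. So Theorem 2.5 gives a relation (2.5.1).

Choose $V$ so that all $z_{ih}$ lie in $V\otimes_RL$. Write $z_{ih}=m^Tu_{ih}$ with $u_{ih}\in L^N$, and put $U_i=\sum_hu_{ih}u_{ih}^T$. These matrices are positive semidefinite over $L$ and not all zero. Elements of $K$ which are independent over $R$ remain independent over $L$ in $K\otimes_RL$. Therefore (2.5.1) says that $(b,U_0,\dots,U_p)$ solves the polynomial system above. Thus $b\in B_V(L)$, that is, $B_V\in\beta$. By 1.3(b), finitely many sets $B_V$ cover $B$, and the sum of the corresponding spaces satisfies $B_V=B$.

Fix such a space $V$ and represent its basis by semialgebraic functions. The $R$-linear relations among the germs (3.2.3) form a finite dimensional space. So they all hold identically on one member of $\alpha$. By 1.3(c) this member contains a cell $C\in\alpha$ on which the functions $m^k$ are Nash.

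Now (3.2.2) gives property (b) on $C$. If a linear combination of the $m^k$ vanishes on a nonempty open subset of $C$, it vanishes on $C$. Its germ is then zero, and so are its coefficients. This gives (a).

Every ultrafilter on $A$ contains such a cell, so finitely many of them cover $A$. ∎

**3.3. Corollary (Theorem of the Alternative).** Let (P) be semialgebraic. There are a finite semialgebraic cover $X=X_1\cup\dots\cup X_r$ and semialgebraic vector functions $n_j$ on $X_j$ such that, for every $w\in\mathbb R^p$, exactly one of the following holds.

(i) $f(x)>w$ for some $x\in X$.

(ii) For every $j$ there are $U_1,\dots,U_p\succeq0$, not all zero, such that

$$
\sum_{i=1}^p\big(n_j(x)^TU_in_j(x)\big)\big(f_i(x)-w_i\big)\le0\qquad\text{for all }x\in X_j .
$$

*Proof.* Apply Theorem 3.2 to $A=f(X)$, and put $X_j=f^{-1}(C_j)$, $n_j=m_j\circ f$.

If (i) fails, (3.2.1) gives the inequality. The matrices $U_1,\dots,U_p$ are not all zero, since otherwise (3.2.1) and (a) would force $U_0=0$ as well.

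If (i) and (ii) both hold, then for some $j$ the set $\{v\in C_j\mid v>w\}$ is nonempty and open in $C_j$. On it all the weights $m_j^TU_im_j$ vanish. By (a), all $U_i$ are zero, a contradiction. ∎

**3.4. Remark.** Polynomial weights on the whole of $X$ do not suffice, whatever their degree. The standard anisotropic form $\langle1,x_1,x_2,-x_1x_2\rangle$ of [16] shows this. Take
$$X=[-1,1]^2,\qquad f(x)=(x_1,x_2,-x_1x_2),\qquad w=0.$$
Then (i) fails. Suppose that $\sigma_0+\sigma_1x_1+\sigma_2x_2-\sigma_3x_1x_2=0$ with polynomials $\sigma_i\ge0$ on $X$. The lexicographically least monomial of a nonzero $\sigma_i$ has even exponents. So the least monomials of the nonzero summands have different parities and cannot cancel. Hence all $\sigma_i=0$.

## 4. DUALITY THROUGH VECTOR FRACTIONAL PROGRAMMING

**4.1. Definitions.** Let $Y$ be a finite dimensional real vector space. Let $G,F_1,\dots,F_p$ be linear maps from $Y$ to the symmetric $N\times N$ matrices, and suppose that $Y_0=\{y\mid G(y)\succ0\}$ is nonempty. Put

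$$
q_i(y)=\min_{z\ne0}\frac{z^TF_i(y)z}{z^TG(y)z},\qquad y\in Y_0 .
$$

This is the least generalized eigenvalue of the pair $F_i(y),G(y)$, a quasiconcave function of $y$ (cf. [20]). The program

$$
q(y)\to\sup,\qquad y\in Y_0,\tag{Q}
$$

is called a *matrix fractional program*. For diagonal matrices it is a generalized vector fractional program as in [1, 4.2]. In all cases

$$
q(y)>w\iff F_i(y)-w_iG(y)\succ0\quad(i=1,\dots,p).\tag{4.1.1}
$$

Thus $\varphi(y,w)=(F_i(y)-w_iG(y))_{i=1}^p$ satisfies condition (2.2.1) of [1] and is linear in $y$.

**4.2. Theorem (Representation).** For every semialgebraic program (P) there is a matrix fractional program (Q) with $\Omega(Q)=\Omega(P)$. The two programs have the same front, and every supremum of (P) is a supremum of (Q).

The numbers $N$ and $\dim Y$ can be bounded in terms of $n$, $p$, and the number and degrees of the polynomials describing the graph of $f$.

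*Proof.* We work over an arbitrary real closed field, and apply Theorem 3.2 to $A=f(X)$. The construction uses moment and localizing matrices, as in [5].

Let $Y_j$ be the dual of the space of functions on $C_j$ spanned by the entries of $m_jm_j^T$ and $v_im_jm_j^T$, $i=1,\dots,p$. Functionals act on matrices entrywise. Put

$$
Y=\Big\{y=(y_1,\dots,y_r,s_1,\dots,s_r)\ \Big|\ y_j\in Y_j,\ \sum_js_j=0\Big\},
$$

where the $s_j$ are scalars. Define block diagonal matrices

$$
G(y)=\operatorname{diag}_j\big(y_j(m_jm_j^T)\big),\qquad
F_i(y)=\operatorname{diag}_j\big(y_j(v_im_jm_j^T)+s_j\mathrm{Id}\big).
$$

Suppose that $y\in Y_0$ and $q(y)>w$. Some $s_j$ is nonpositive. For this $j$,
$$y_j(m_jm_j^T)\succ0,\qquad y_j\big((v_i-w_i)m_jm_j^T\big)\succ0\quad(i=1,\dots,p).$$
If $w$ belonged to $B$, applying $y_j$ to (3.2.1) would give zero on the right and a positive number on the left. Hence $\Omega(Q)\subset\Omega(P)$.

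Conversely, let $v^0\in C_j$ and $\varepsilon>0$, and put $w=v^0-\varepsilon(1,\dots,1)$. By 3.2(a) there are finitely many points $v\in C_j$ with $\max_i|v_i-v_i^0|<\varepsilon$ at which the values of $m_j$ span. Let $y_j$ be the sum of the evaluations at these points. Then the matrices $y_j(m_jm_j^T)$ and $y_j((v_i-w_i)m_jm_j^T)$ are positive definite.

For $l\ne j$ choose in the same way $y_l$ with $y_l(m_lm_l^T)\succ0$. Then choose $s_l\ge0$ so large that the $l$th block of every $F_i-w_iG$ is positive definite. Put $s_j=-\sum_{l\ne j}s_l$, and multiply $y_j$ by a scalar so large that the $j$th blocks are positive definite too. We obtain $y\in Y_0$ with $q(y)>w$. Since $s_j\le0$, the $j$th block also gives $q_i(y)\le v_i^0+\varepsilon$.

Thus $f(X)$ lies in the closure of $q(Y_0)$. This yields $\Omega(P)\subset\Omega(Q)$ and the assertion about suprema.

It remains to bound the size. Fix a formula describing the graph of $f$, and regard its coefficients as variables. There are finitely many such formulas, up to equivalence, for given $n$, $p$, and given number and degrees of polynomials. For fixed $N$ and $\dim Y$, the existence of $G,F_1,\dots,F_p$ satisfying (0.1) for all $w$ is a first order condition on the coefficients. We have shown that, over every real closed field, the coefficients of every program satisfy one of these conditions. By the compactness theorem of first order logic, finitely many of the conditions suffice. ∎

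**4.3. Corollary.** A subset of $\mathbb R^p$ equals $\Omega(Q)$ for some matrix fractional program if and only if it is nonempty, open and semialgebraic, and contains every $w$ which is smaller than one of its points.

*Proof.* Necessity follows from (4.1.1) and the Tarski–Seidenberg theorem. For sufficiency, apply Theorem 4.2 to the identity map of the set. ∎

**4.4.** Let (P) be semialgebraic, and let (Q) be given by Theorem 4.2. Denote by $G^*,F_i^*$ the adjoint maps. The program

$$
\left.
\begin{aligned}
&w\to\inf\\
&G^*U_0+\sum_{i=1}^p\big(F_i^*-w_iG^*\big)U_i=0\\
&U_0,\dots,U_p\succeq0,\qquad\sum_{i=1}^p\operatorname{tr}U_i=1
\end{aligned}
\right\}\tag{D}
$$

is called a *semidefinite dual* of (P). It is the nondifferentiable dual [1, 2.3] of (Q), with the supremum over $Y_0$ eliminated by means of $U_0$. For fixed $w$ its constraints form a semidefinite feasibility problem, whose size does not depend on $w$.

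**4.5. Theorem (Weak Duality).** If $x\in X$ and $(w,U_0,\dots,U_p)$ is feasible for (D), then $f(x)>w$ does not hold.

*Proof.* Otherwise Theorem 4.2 gives $y\in Y_0$ with $q(y)>w$. Evaluating the equation of (D) at $y$, we obtain

$$
0=\langle U_0,G(y)\rangle+\sum_{i=1}^p\langle U_i,F_i(y)-w_iG(y)\rangle .
$$

The right side is positive by (4.1.1), a contradiction. ∎

**4.6. Theorem (Strong Duality).** For every semialgebraic program (P), the set of values $w$ of feasible solutions of (D) is exactly $\mathbb R^p\setminus\Omega(P)$. Consequently:

(a) The infima of (D) are exactly the points of the front of (P), and all of them are attained. In particular, every supremum of (P) is an optimal value of (D).

(b) A point $x\in X$ is optimal for (P) if and only if $(f(x),U_0,\dots,U_p)$ is feasible for (D) for some $U_0,\dots,U_p$.

*Proof.* One inclusion is Theorem 4.5. Let $w\notin\Omega(P)=\Omega(Q)$. The linear space of the tuples
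$$\big(G(y),\,F_1(y)-w_1G(y),\,\dots,\,F_p(y)-w_pG(y)\big),\qquad y\in Y,$$
misses the open convex cone of positive definite tuples. By separation, it is orthogonal to a nonzero tuple $U_0,\dots,U_p\succeq0$. Since $Y_0\ne\emptyset$, the matrices $U_1,\dots,U_p$ are not all zero. After normalization we have a feasible solution of (D).

The set $\mathbb R^p\setminus\Omega(P)$ is closed. A point $w$ of it has no smaller point in it if and only if $w$ lies in the closure of $\Omega(P)$. This proves (a), and (b) follows from the definition of optimality. ∎

**4.7. Remarks.**

**4.7.1.** The denominator is needed even for convex programs. Scheiderer [21] found compact convex semialgebraic sets which are not projections of spectrahedra. Place such a set $X$ in the hyperplane $\sum w_i=0$, and let $f$ be the identity. The closure of $\Omega(P)$ meets this hyperplane exactly in $X$. Projections of spectrahedra are stable under closure, sums and linear sections. So no program with linear criteria over a spectrahedron has the same set $\Omega$. By Theorem 4.2, a matrix fractional program does.

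**4.7.2.** It is essential that suprema need not be attained, as is allowed in [1]. Let $f(X)=\{(1,0),(0,1)\}$. If $q(y)=(1,0)$ and $q(y')=(0,1)$, then $F_i(y+y')\succ0$ for $i=1,2$. Hence $0\in\Omega(Q)$, whereas $0\notin\Omega(P)$. So no matrix fractional program with $\Omega(Q)=\Omega(P)$ attains both values.

**4.7.3.** For rational data the matrices can be computed, with real algebraic entries, by trying successive sizes with Tarski's decision procedure. The proof gives no explicit bound on the size, and we claim no efficient algorithm. We do not know whether the matrices can always be taken diagonal.
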